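# Inverted Magnification and the Limits of Concave-Convex Learning in Self-Organizing Maps and Neural Gas

Claude

*Autonomous unpublished manuscript*

**We ask how far the magnification of self-organizing maps (SOM) and neural gas (NG) can be steered by the exponent $\xi$ of concave-convex learning. The data have a smooth positive density $P$ on a $d$-dimensional torus, and the learning rate is annealed to zero before the number of neurons tends to infinity. We prove that the known magnification laws break down for $\xi<-d$. There, in both algorithms, the weight vectors become independent with density proportional to $1/P$. The magnification is thus $-1$, although $P$ is never estimated. For NG it is also $-1$ at $\xi=-d$. Above this threshold the averaged NG rule descends an energy whose global minima have magnification $d/(d+\xi+1)$, which includes the value $1$ when $d\ge2$. On the circle we determine the magnification of NG online learning for every real $\xi$: the attainable values are exactly $-1$ and those in $(0,1)$.**

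## 1 Introduction

A neural vector quantizer represents a data density $P$ by finitely many weight vectors. For the self-organizing map (Kohonen, 1995) and the neural gas (Martinetz, Berkovich, & Schulten, 1993), the density $\rho$ of these vectors is commonly described by a power law $\rho\propto P^\alpha$. The exponent $\alpha$ is the *magnification*. The value $\alpha=1$ is associated with optimal information transfer. Negative values, called *inverted magnification*, give rare stimuli the finest resolution. They are wanted in models of the perceptual magnet effect (Bauer, Der, & Herrmann, 1996) and for the detection of rare classes (Merényi, Jain, & Villmann, 2007).

Villmann and Claussen (2006) compared three ways to control $\alpha$. One of them, concave-convex learning, replaces the length of the learning shift by its $\xi$-th power and needs no estimate of $P$. They stated its magnification laws for real $\xi$, and concluded that NG cannot reach $\alpha=1$ in this way. That conclusion presupposes $\xi\ge0$. For negative $\xi$, the same formulas promise every larger exponent and every negative one.

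In this article we examine this promise. We prove that the predicted negative exponents, and the predicted NG exponents from $d$ upward, all collapse to the single value $-1$. This limits the method. It also gives an example of inverted magnification without density estimation, for both algorithms and in any dimension.

Section 2 fixes the setting, which is that of smooth positive densities on a torus and annealed learning rates. Section 3 reviews earlier work and explains the mechanism. Section 4 treats both algorithms below the threshold $\xi=-d$, and section 5 treats NG at and above it. A discussion follows, and all proofs are given in the appendices.

## 2 Basic Concepts and Notations

The data space is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. The difference $v-w$ of two points denotes its shortest representative. Throughout, $P$ is a smooth, strictly positive probability density on $\mathbb T$, and the inputs are independent with density $P$.

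A codebook is a tuple $W=(w_1,\dots,w_N)$. An input $v$ ranks the neurons by their distance from $v$, with ties broken by index. The rank of neuron $i$ is $k_i\in\{0,\dots,N-1\}$, and the *winner* $s$ has rank zero. Concave-convex learning adds to each $w_i$, modulo $\mathbb Z^d$, the step

$$
\Delta w_i=h_i(v,W)\,y_\epsilon(v-w_i),\qquad y_\epsilon(z)=\min\{\epsilon\|z\|^\xi,b\}\,\frac{z}{\|z\|}. \tag{2.1}
$$

The original rule has $b=\infty$. We allow any fixed cap $b\in(0,\infty]$, so the results do not depend on very long steps.

For NG, $h_i=q^{k_i}$ with $q=e^{-1/\lambda}$ and neighborhood range $\lambda\ge0$. The case $\lambda=0$ means $q=0$, with $0^0=1$. For SOM, $h_i$ is a fixed, strictly decreasing function of the lattice distance between $i$ and $s$, such as a Gaussian. In both cases there is a $q<1$ with

$$
h_s=1,\qquad 0\le h_i\le q\quad(i\ne s). \tag{2.2}
$$

The learning rate follows any deterministic schedule with

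$$
0<\epsilon_t<1,\qquad \epsilon_t\to0,\qquad \sum_t\epsilon_t=\infty . \tag{2.3}
$$

We write $W_t$ for the codebook at time $t$, and

$$
\mu_W=\frac1N\sum_i\delta_{w_i},\qquad \rho_\alpha=\frac{P^\alpha}{\int P^\alpha}.
$$

We say that *learning has magnification $\alpha$* if, for every continuous $f$,

$$
\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \mathbb E\Big(\int f\,d\mu_{W_t}-\int f\rho_\alpha\Big)^2=0 . \tag{2.4}
$$

This is required for all schedules (2.3) and all initial codebooks that have a joint density and are independent of the inputs.

## 3 Magnification Control by Concave-Convex Learning

### 3.1 Earlier Results.

Zheng and Greenleaf (1996) introduced the rule for SOM, with odd integers and their reciprocals as exponents. Villmann and Claussen (2006) extended it to real $\xi$ and to NG. From a continuum expansion of the averaged learning step they obtained

$$
\alpha_{SOM}=\frac{2}{\xi+2}\quad(d=1),\qquad \alpha_{NG}=\frac{d}{d+\xi+1}. \tag{3.1}
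$$

Molle and Claussen (2006) studied the stability of the SOM variant numerically for $0\le\xi\le2$.

To our knowledge, inverted magnification has been obtained in these models only by weighting the inputs with a power of a known or estimated density. This is done in localized learning (Bauer et al., 1996; Merényi et al., 2007) and in its batch version (Hammer, Hasenfuss, & Villmann, 2007).

Rigorous theory exists for optimal quantizers without neighborhood cooperation. For a distortion of order $r=\xi+1>0$ their point density is $\rho_{d/(d+r)}$ (Zador, 1982; Graf & Luschgy, 2000). Order zero was treated by Graf and Luschgy (2004), and the error asymptotics for negative order by Kesseböhmer and Niemann (2024). Hardin, Saff, and Vlasiuk (2020) give a general framework for such limits. These works concern minimizers and do not address the outcome of learning.

### 3.2 Two Competing Time Scales.

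The following heuristic motivates our results. For $\xi<0$, an input within distance $\epsilon^{1/|\xi|}$ of $w_i$ causes a step of order one. The probability of such an input is proportional to

$$
P(w_i)\,\epsilon^{\beta},\qquad \beta=d/|\xi| . \tag{3.2}
$$

The averaged step underlying equation (3.1) is of order $\epsilon$. If $\beta<1$, the rare large steps dominate. Each weight vector then performs a symmetric Lévy flight whose clock runs at speed $P(w_i)$, so it lingers where $P$ is small.

Two ingredients of this picture are classical. Singular power-law forces produce stable distributions (Holtsmark, 1919), and a time change divides an invariant density by the speed of the clock. Lévy-driven equations also serve as models of stochastic gradient descent (Şimşekli, Sagun, & Gürbüzbalaban, 2019), and their invariant laws can be computed by schemes with decreasing steps (Panloup, 2008).

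The difficulty here is the competition between neurons. Nearby weight vectors shield each other from inputs, which makes their jumps rarer and asymmetric. We must prove that such clusters do not persist.

## 4 Inverted Magnification in SOM and NG

Below the threshold the limit law is explicit for every network size.

**Theorem 1.** *Let $d\ge1$, $N\ge1$ and $\xi<-d$. Let the neighborhood function satisfy (2.2), as it does for SOM and NG. For every initial codebook and every schedule (2.3), $W_t$ converges in distribution to $N$ independent points with density $\rho_{-1}$. In particular, learning has magnification $-1$.*

The proof is given in appendices A to C. The limit does not depend on $\xi$, on the cap $b$, on the neighborhood range, or on the lattice of the SOM. Since the limiting weights are independent, the SOM loses its topographic order.

For the one-dimensional SOM, equation (3.1) predicts all exponents above $2$ for $-2<\xi<-1$, and all negative exponents for $\xi<-2$. By Theorem 1 the true value is $-1$ throughout.

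## 5 Neural Gas at and above the Threshold

### 5.1 The Threshold.

At $\xi=-d$, jumps and drift act on the same time scale, and the argument for independence fails. For NG, however, the main part of the drift consists of pairwise repulsions. These cancel on the macroscopic scale.

**Theorem 2.** *For NG with $d\ge1$ and $\xi=-d$, learning has magnification $-1$. The range $\lambda$ may be fixed, or may depend on $N$ with $\lambda/N\to0$.*

The proof, in appendices A to C, allows arbitrary initial codebooks.

### 5.2 The Energy and Its Minima.

Put $V(\ell)=\int_1^\ell\sigma^\xi d\sigma$, and define the NG energy and the mean force by

$$
\begin{aligned}
E(W)&=\int P(v)\sum_i h_i\,V(\|v-w_i\|)\,dv,\\
F_i(W)&=\int P(v)\,h_i\,\|v-w_i\|^{\xi-1}(v-w_i)\,dv .
\end{aligned} \tag{5.1}
$$

The first integral converges absolutely for $\xi>-d-1$, the second for $\xi>-d$.

**Theorem 3.** *Consider NG with $d\ge1$ and fixed $\lambda$.*

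*(a) Let $\xi>-d$. Then $F=-\nabla E$ at codebooks with distinct entries, and $F=0$ at every minimizer of $E$. For every initial codebook and every schedule (2.3),*

$$
\lim_{n\to\infty}\frac{\sum_{t<n}\epsilon_t\,\mathbb E\|F(W_t)\|^2}{\sum_{t<n}\epsilon_t}=0 .
$$

*(b) Let $\xi>-d-1$. If $W^{(N)}$ is a global minimizer of $E$ with $N$ neurons, then $\mu_{W^{(N)}}$ converges weakly to $\rho_{d/(d+\xi+1)}$.*

The proof is in appendix D. Part (a) extends the gradient property found by Martinetz et al. (1993). Part (b) adapts the usual proof of Zador's theorem to rank weights.

For $d\ge2$, the choice $\xi=-1$ lies above the threshold, and its optimal equilibria have magnification $1$. As $\xi$ ranges over $(-d,\infty)$, the optimal equilibria realize every exponent in $(0,d)$.

In the strip $-d-1<\xi\le-d$, the energy still exists and its minimizers have magnification at least $d$. Online learning nevertheless has magnification $-1$.

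### 5.3 The Circle.

In one dimension we can also follow the learning process above the threshold.

**Theorem 4.** *For NG with $d=1$ and fixed $\lambda$, learning has magnification*

$$
\alpha=\begin{cases}1/(\xi+2),&\xi>-1,\\ -1,&\xi\le-1.\end{cases}
$$

*For nonconstant $P$, the set of attainable exponents is therefore exactly $(0,1)\cup\{-1\}$.*

The second case follows from Theorems 1 and 2, and the first is proved in appendix E. As $\xi$ decreases to $-1$, the magnification approaches $1$. At the value of $\xi$ where it should be attained, it jumps to $-1$.

## 6 Discussion

Table 1 compares the results with the continuum law for NG.

*Table 1: Magnification of concave-convex NG on the torus.*

| Exponent | Equation (3.1) | Global minima of $E$ | Online learning |
|---|---|---|---|
| $\xi>-d$ | in $(0,d)$ | as predicted | as predicted for $d=1$ |
| $-d-1<\xi\le-d$ | in $[d,\infty)$ | as predicted | $-1$ |
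| $\xi\le-d-1$ | undefined or negative | energy diverges | $-1$ |

For optimal codebooks, the bound $d/(d+1)$ of Villmann and Claussen (2006) can thus be exceeded. For online learning, their law cannot be continued to the value $d$ or beyond. The obstacle is invisible in the averaged dynamics, and it is removed neither by annealing nor by a fixed cap on the step length.

The results have the following limits. For $d\ge2$ and $\xi>-d$, we do not show that learning finds a global minimum. For SOM we treat only $\xi<-d$. Periodic boundary conditions are assumed throughout. Finally, the limit $t\to\infty$ is taken first, and we give no bound on the training time.

## Appendix A: One Learning Step for $\xi\le-d$

We write $\langle\cdot\rangle$ for the average over one input at fixed $W$, and $\Delta\Phi=\Phi(W+\Delta W)-\Phi(W)$. The volume of the unit ball is $\tau_d$. In appendices A to C, constants may depend on $N$ unless stated otherwise, but never on $W$ or $\epsilon$.

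Put

$$
a=\epsilon^{1/|\xi|},\qquad \gamma=a^d=\epsilon^\beta,\qquad Y(z)=\min\{\|z\|^\xi,b\}\frac z{\|z\|},
$$

so that $y_\epsilon(az)=Y(z)$. Write $y_i=y_\epsilon(v-w_i)$. Let $\tilde y_i=y_i/\max\{1,\|y_i\|\}$ be the truncated step, and let $M_i=\langle h_i\tilde y_i\rangle$.

The substitution $v=w_i+az$ gives

$$
\Big\langle\|\tilde y_i\|^p\,\mathbf 1[\|v-w_i\|\ge Ka]\Big\rangle\le C\gamma\int_{\|z\|\ge K}\min\{1,\|z\|^{p\xi}\}\,dz\qquad(K\ge0). \tag{A.1}
$$

The integral is finite for $p=2$, and also for $p=1$ if $\beta<1$.

**The limiting operator.** For smooth $f$ on $\mathbb T$ define

$$
\Lambda f(x)=\int_{\mathbb R^d}\Big(f(x)-\tfrac12f(x+Y(z))-\tfrac12f(x-Y(z))\Big)dz .
$$

Its Fourier multiplier is $\psi(k)=\int(1-\cos(2\pi k\cdot Y(z)))\,dz$, which is positive for $k\ne0$. For $b=\infty$, scaling and rotation give $\psi(k)=c\|k\|^\beta$. A finite cap changes $\psi$ by a bounded amount. Hence $\psi(k)\asymp\|k\|^\beta$ on $\mathbb Z^d\setminus\{0\}$.

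It follows that $P\Lambda$, with domain the Sobolev space $H^\beta$, is self-adjoint and nonnegative on $L^2(\rho_{-1})$ and has compact resolvent. Let $\varphi_0=1,\varphi_1,\dots$ be a real orthonormal eigenbasis, with eigenvalues $0=\kappa_0<\kappa_1\le\cdots$. The equation $\Lambda\varphi_n=\kappa_n\varphi_n/P$ shows by iteration that each $\varphi_n$ is smooth.

The eigenfunction expansion of a smooth $f$ converges in $L^2$ after application of any power of $P\Lambda$. Since

$$
\|u\|_{H^{\sigma+\beta}}\le C_\sigma\big(\|P\Lambda u\|_{H^\sigma}+\|u\|_{L^2}\big),
$$

it converges in every Sobolev norm. Thus the $\varphi_n$ span a dense subspace of $C(\mathbb T)$.

Let $\operatorname{gap}(W)=\min_{i\ne j}\|w_i-w_j\|$, with value $\infty$ for $N=1$. Call a family $\zeta_\epsilon(W)$ *negligible* if it is uniformly bounded and, for each $\delta>0$, tends to zero uniformly on $\{\operatorname{gap}\ge\delta\}$ as $\epsilon\to0$.

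**Lemma 1.** *Let $\xi\le-d$ and assume (2.2). For smooth $\Phi$ on $\mathbb T^N$,*

$$
\langle\Delta\Phi\rangle=\sum_i\nabla_i\Phi\cdot M_i-\gamma\sum_iP(w_i)\Lambda_i\Phi+\gamma\zeta_\epsilon ,
$$

*where $\Lambda_i$ acts on $w_i$ and $\zeta_\epsilon$ is negligible. If $\xi<-d$, then $M_i/\gamma$ is negligible too.*

*Proof.* Put $G=\Delta\Phi-\sum_i\nabla_i\Phi\cdot h_i\tilde y_i$. We have $|G|\le C\sum_i\|\tilde y_i\|^2$. This follows from Taylor's formula if all $\|y_i\|\le1$, and from boundedness otherwise. By (A.1), $\langle G\rangle/\gamma$ is bounded. The contribution to it from inputs outside the balls $B(w_i,Ka)$ is uniformly small for large $K$.

Fix $K$ and $\delta$, let $\operatorname{gap}(W)\ge\delta$, and let $v=w_i+az$ with $\|z\|\le K$. For small $\epsilon$ the balls are disjoint and $i$ wins. Then $\Delta w_i=Y(z)$, all other steps are $O(\epsilon)$, and $P(v)=P(w_i)+O(a)$. The term $\nabla_i\Phi\cdot\tilde y_i$ is odd in $z$. So the contribution of this ball to $\langle G\rangle/\gamma$ converges uniformly to

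$$
P(w_i)\int_{\|z\|\le K}\big(\Phi(\dots,w_i+Y(z),\dots)-\Phi(W)\big)\,dz .
$$

As $K\to\infty$, this tends uniformly to $-P(w_i)\Lambda_i\Phi$.

If $\beta<1$, the same argument applies to the integrand $h_i\tilde y_i$, using (A.1) with $p=1$. Its limit is zero by oddness. ∎

## Appendix B: Repulsion between Weight Vectors

For NG we use an elementary representation of the rank weights. Let $S$ be a random set containing each neuron independently with probability $1-q$. Then

$$
h_i(v,W)=\operatorname{Prob}\big(i\text{ is the winner within }S\ \big|\ i\in S\big). \tag{B.1}
$$

The next lemma controls the drift at the threshold. Its pairing of Voronoi faces is in the spirit of the formula of Csikós (1998) for the volume of a union of moving balls.

**Lemma 2.** *Consider NG with $\xi=-d$. Let $X$ be a $\mathbb Z^d$-periodic vector field with $\|X\|\le K$ and*

$$
(X(x)-X(x'))\cdot(x-x')\ge-K\|x-x'\|^2\qquad(x,x'\in\mathbb R^d).
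$$

*Then, with $C$ depending only on $P$ and $d$,*

$$
\frac1N\sum_iX(w_i)\cdot M_i\ge-CK\epsilon\,\theta,\qquad \theta=\int_0^{\sqrt d}\min\Big\{\tau_d,\frac{1+\lambda}{N\ell^d}\Big\}\,d\ell .
$$

*Proof.* Let $g(\ell)=\epsilon^{-1}\min\{\epsilon\ell^{-d},b,1\}$ and $U(\ell)=\int_\ell^{\sqrt d}g$. Write $U_i=U(\|v-w_i\|)\ge0$. Then $\tilde y_i=-\epsilon\nabla_vU_i$.

Fix a nonempty set $S$ of neurons. Among coinciding ones keep only the one of lowest index, since the others never win. Let $R_i$, $i\in S$, be the Voronoi cells of the periodic extension of these points to $\mathbb R^d$. With $n$ the outer normal, the divergence theorem gives

$$
-\sum_{i\in S}\int_{R_i}P\,X(w_i)\cdot\nabla U_i=\sum_{i\in S}\int_{R_i}U_i\,X(w_i)\cdot\nabla P-\sum_{i\in S}\int_{\partial R_i}PU_i\,X(w_i)\cdot n . \tag{B.2}
$$

Modulo $\mathbb Z^d$, each face occurs twice, with opposite normals and the same values of $PU_i$. On the face between $w_i$ and $w'$ we may therefore replace $-X(w_i)\cdot n$ by

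$$
\tfrac12\big(X(w')-X(w_i)\big)\cdot n\ \ge\ -\tfrac12K\|w'-w_i\|=-K\,(v-w_i)\cdot n .
$$

Since $U$ decreases, $\operatorname{div}(U_i\,(v-w_i))\le dU_i$. Bound $P$ by its maximum and apply the divergence theorem again. This shows that (B.2) is at least $-CK\sum_{i\in S}\int_{R_i}U_i$.

Averaging over $S$ with (B.1) yields

$$
\sum_iX(w_i)\cdot M_i\ge-CK\epsilon\int\sum_ih_iU_i\,dv=-CK\epsilon\int_0^{\sqrt d}g(\ell)\int\sum_{i:\|v-w_i\|<\ell}h_i\,dv\,d\ell .
$$

The inner integral is at most $N\tau_d\ell^d$. It is also at most $1/(1-q)\le1+\lambda$. As $g(\ell)\le\ell^{-d}$, the claim follows. ∎

We now construct a bounded function that grows arbitrarily fast on crowded codebooks. This prevents the process from spending much time there.

**Lemma 3.** *Let $N\ge2$. Assume either $\xi<-d$ and (2.2), or $\xi=-d$ and the NG rule. There are a bounded function $\Psi\ge0$ and a constant $C_0$ with the following property. For every $A>0$ there are $\delta,\epsilon_*>0$ such that*

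$$
\langle\Delta\Psi\rangle\ge\gamma\big(A\,\mathbf 1[\operatorname{gap}(W)<\delta]-C_0\big)\qquad\text{for all }W\text{ and all }\epsilon<\epsilon_* .
$$

*Proof.* If $\beta<1$, put $\chi(\ell)=\ell^\beta$ and $f(x)=\chi(\|x\|)$ on $\mathbb T$.

If $\beta=1$, put $\chi(\ell)=\ell/\log(1/\ell)$ and $\chi(0)=0$. This function is increasing and convex on $[0,1)$, with $\chi'(0)=0$. Choose an even $f\ge0$ on $\mathbb T$, smooth away from $0$, with $f(x)=\chi(\|x\|)$ for $\|x\|\le1/4$. Then $f\in C^1$ and $\nabla f(0)=0$, and $f(x)+C\|x\|^2$ is convex on $\mathbb R^d$ for some $C$.

In both cases let $\Psi=\sum_{i<j}f(w_i-w_j)$. For a pair $i,j$ write $x=w_i-w_j$ and $u=\Delta w_i-\Delta w_j$. We split the increment as

$$
f(x+u)-f(x)=G_{ij}-L_{ij},\qquad G_{ij}\ge0 .
$$

*The losses.* For $\beta<1$, take

$$
L_{ij}=\|x\|^{\beta-1}\min\{\|x\|,\|y_i\|+\|y_j\|\},
$$

with $L_{ij}=0$ if $x=0$. Then $G_{ij}\ge0$, because $(1-\sigma)^\beta\ge1-\sigma$ on $[0,1]$. The tail bound $\operatorname{Prob}(\|y_i\|>\ell)\le C\gamma\ell^{-\beta}$ gives

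$$
\langle L_{ij}\rangle\le C\gamma\|x\|^{\beta-1}\int_0^{\|x\|}\ell^{-\beta}d\ell\le C'\gamma .
$$

For $\beta=1$, take

$$
L_{ij}=-\nabla f(x)\cdot(h_i\tilde y_i-h_j\tilde y_j)+C\big(\|\tilde y_i\|^2+\|\tilde y_j\|^2\big).
$$

For large $C$ we have $G_{ij}\ge0$. This follows from the convexity above if $\|y_i\|,\|y_j\|\le1$, and from boundedness otherwise. The quadratic terms have mean $O(\gamma)$ by (A.1). The means of the linear terms sum to $-\sum_iX(w_i)\cdot M_i$, where $X=\sum_j\nabla f(\cdot-w_j)$. This field satisfies the hypotheses of Lemma 2, so the sum is at most $C\epsilon=C\gamma$.

In both cases, therefore, $\sum_{i<j}\langle L_{ij}\rangle\le C_0\gamma$.

*The gains.* By uniform continuity of $f$, and since $\nabla f(0)=0$ when $\beta=1$, there is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that

$$
G_{ij}\ge\chi(\|u\|)-\eta(\|x\|)\qquad\text{whenever }\|y_i\|,\|y_j\|\le1/8 . \tag{B.3}
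$$

Let $c_0=\min\{b,1/8\}$. Let $\Omega$ be the set of inputs with $\epsilon\|v-w_i\|^\xi>c_0$ for some $i$. Its volume is at most $C\gamma$.

Suppose that $\operatorname{gap}(W)<\delta$, say $\|w_1-w_2\|<\delta$. Take $v=w_1+az\notin\Omega$ with $\|z\|\le K$. The winner $s$ lies within $2Ka$ of $w_1$. Hence some $j\in\{1,2\}\setminus\{s\}$ satisfies $\|w_s-w_j\|\le\delta+2Ka$. Because $\xi<0$, the vector $y_s$ is the longest of the $y_i$. By (2.2),

$$
\|\Delta w_s-\Delta w_j\|\ge(1-q)\|y_s\|\ge(1-q)\min\{c_0,\|z\|^\xi\}.
$$

Apply (B.3) to this pair, discard all other gains, and integrate over these inputs. For $Ka<1/2$ we get

$$
\sum_{i<j}\langle G_{ij}\rangle\ge\gamma\,\min P\,\Big(\int_{\|z\|\le K}\chi\big((1-q)\min\{c_0,\|z\|^\xi\}\big)\,dz-C-\tau_dK^d\eta(\delta+2Ka)\Big).
$$

Here $C$ accounts for $\Omega$ and does not depend on $K$. At infinity the integrand is of order $\|z\|^{-d}$ if $\beta<1$, and of order $\|z\|^{-d}/\log\|z\|$ if $\beta=1$. In both cases the integral diverges as $K\to\infty$. Choosing first $K$ large, and then $\delta$ and $\epsilon_*$ small, makes the right side at least $A\gamma$. ∎

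## Appendix C: Magnification Law at and below the Threshold

**Lemma 4.** *Assume either $\xi<-d$ and (2.2), or $\xi=-d$ and the NG rule. Let $\Phi$ be bounded and satisfy*

$$
\langle\Delta\Phi\rangle\le\gamma(-\kappa\Phi+c+\zeta_\epsilon),
$$

*with $\kappa>0$ and $\zeta_\epsilon$ negligible. Then $\limsup_t\mathbb E\,\Phi(W_t)\le c/\kappa$ for every initial codebook and every schedule (2.3).*

*Proof.* Let $|\zeta_\epsilon|\le B$. Given $A$, take $\delta$ from Lemma 3. (For $N=1$ take $\Psi=0$ and $C_0=0$.) Then $\zeta_\epsilon\le B\,\mathbf 1[\operatorname{gap}<\delta]+o(1)$, uniformly in $W$. Hence $\Phi_A=\Phi-(B/A)\Psi\le\Phi$ satisfies

$$
\mathbb E\,\Phi_A(W_{t+1})\le(1-\kappa\gamma_t)\,\mathbb E\,\Phi_A(W_t)+\gamma_t\big(c+BC_0/A+o(1)\big).
$$

We have $\gamma_t\to0$ and $\sum\gamma_t\ge\sum\epsilon_t=\infty$. Therefore $\limsup_t\mathbb E\,\Phi_A(W_t)\le(c+BC_0/A)/\kappa$. Since $\Psi$ is bounded, the claim follows as $A\to\infty$. ∎

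**Proof of Theorem 1.** Let $\Phi(W)=\prod_i\varphi_{n_i}(w_i)$, with not all $n_i$ zero. Lemma 1 gives

$$
\langle\Delta\Phi\rangle=\gamma(-\kappa\Phi+\zeta_\epsilon),\qquad\kappa=\sum_i\kappa_{n_i}>0,
$$

with $\zeta_\epsilon$ negligible. Lemma 4, applied to $\Phi$ and to $-\Phi$, shows that $\mathbb E\,\Phi(W_t)\to0$. This is also the mean of $\Phi$ under $\rho_{-1}^{\otimes N}$. These products and the constants span a dense subspace of $C(\mathbb T^N)$, which proves convergence in distribution. The inner limit in (2.4) then equals $\operatorname{Var}_{\rho_{-1}}(f)/N$. ∎

**Proof of Theorem 2.** Here $\gamma=\epsilon$, and $C$ denotes constants independent of $N$ and $\lambda$. Fix $n\ge1$. Put $m(W)=N^{-1}\sum_i\varphi_n(w_i)$ and $\Phi=m^2$. Expanding the square gives

$$
\begin{aligned}
-\sum_iP(w_i)\Lambda_i\Phi&=-2\kappa_n\Phi+\frac1{N^2}\sum_iP(w_i)\int\big(\varphi_n(w_i+Y(z))-\varphi_n(w_i)\big)^2dz\\
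&\le-2\kappa_n\Phi+C/N .
\end{aligned}
$$

Lemma 2 applies to both fields $\pm\nabla\varphi_n$, so

$$
\sum_i\nabla_i\Phi\cdot M_i\le C\epsilon\,\theta\,|m|\le\epsilon\,(\kappa_n\Phi+C\theta^2).
$$

Lemmas 1 and 4 now yield

$$
\limsup_{t\to\infty}\mathbb E\,m(W_t)^2\le C\,(N^{-1}+\theta^2).
$$

By dominated convergence, $\theta\to0$ when $(1+\lambda)/N\to0$. This proves (2.4) with $\alpha=-1$ for each $\varphi_n$, and by density for every continuous $f$. ∎

## Appendix D: The Energy of Neural Gas and Its Minima

**Proof of Theorem 3(a).** Fix $W$ and put

$$
G_i(x)=\int P(v)\,h_i(v,W)\,V(\|v-x\|)\,dv .
$$

The ranking gives the largest weights to the smallest distances. Hence $E(W')\le\sum_iG_i(w_i')$, with equality at $W'=W$.

For $\xi>-d$, the function $V(\|\cdot\|)$ has an integrable gradient. By continuity of translations in $L^1$, the gradients $\nabla G_i$ have a bound and a bounded modulus of continuity $\omega$, both independent of $W$. Since $\nabla G_i(w_i)=-F_i(W)$, any displacements $u_i$ satisfy

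$$
E(W+u)\le E(W)-\sum_iF_i(W)\cdot u_i+\sum_i\|u_i\|\,\omega(\|u_i\|). \tag{D.1}
$$

Thus $E$ is Lipschitz, and $F=0$ at its minimizers. At a codebook with distinct entries, ties have measure zero and $F$ is continuous. Exchanging $W$ and $W+u$ in (D.1) then gives $\nabla E=-F$ there.

Now take $u=\Delta W$. We have $\|\Delta w_i\|\le\epsilon\|v-w_i\|^\xi$. By dominated convergence, $\langle\Delta w_i\rangle=\epsilon F_i+o(\epsilon)$, and the last term of (D.1) has mean $o(\epsilon)$. So, uniformly in $W$ at fixed $N$,

$$
\langle\Delta E\rangle\le-\epsilon\|F\|^2+o(\epsilon),\qquad\langle(\Delta E)^2\rangle=o(\epsilon). \tag{D.2}
$$

The second estimate uses $|\Delta E|\le C\min\{1,\|\Delta W\|\}$. Summing the first over time proves the claim, because $E$ is bounded. ∎

**Proof of Theorem 3(b).** Put $r=\xi+1>-d$. Minimizers exist, since $E$ is continuous by continuity of translations in $L^1$.

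*The local problem.* Let $\mathcal A\subset\mathbb R^d$ be a nonempty, locally finite multiset that is periodic under some cubic lattice. Let $n(v,\ell)$ count its points in the open ball $B(v,\ell)$, and let $\ell_0\le\ell_1\le\cdots$ be their distances from $v$. Define

$$
e(v,\mathcal A)=(1-q)\sum_{k\ge0}q^kV(\ell_k)=\int_0^\infty\big(q^{n(v,\ell)}-\mathbf 1[\ell<1]\big)\ell^{r-1}d\ell .
$$

Truncating the integral at $T>1$ gives

$$
e_T=V(T)-\int_0^T\big(1-q^{n(v,\ell)}\big)\ell^{r-1}d\ell\ \le\ e . \tag{D.3}
$$

Adding points increases neither $e$ nor $e_T$.

Let $J(m)$ be the infimum of the spatial mean of $e$ over all such $\mathcal A$ of density at most $m$. Since $1-q^n\le\min\{1,n\}$,

$$
J(1)\ge-\int_0^1\min\{1,\tau_d\ell^d\}\,\ell^{r-1}d\ell>-\infty .
$$

For $r>0$ this bound exceeds $-1/r$. For $r<0$ we have $J(1)<-1/r$, because $V<-1/r$. In all cases $c=1+rJ(1)>0$. The identity $V(\sigma\ell)=\sigma^rV(\ell)+V(\sigma)$ gives

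$$
J(m)=m^{-r/d}J(1)+V(m^{-1/d}),\qquad J'(m)=-\frac cd\,m^{-1-r/d}. \tag{D.4}
$$

So $J$ is decreasing, strictly convex, and sublinear at infinity. Define $J(0)$ as its limit, possibly $+\infty$.

For a codebook $W$, let $n_W$ count weight vectors in balls of the torus, and put

$$
I_N(W)=\int P(v)\int_0^{\sqrt d\,N^{1/d}}\big(q^{n_W(v,\ell N^{-1/d})}-\mathbf 1[\ell<1]\big)\ell^{r-1}d\ell\,dv .
$$

This equals $(1-q)N^{r/d}E(W)$ plus a constant independent of $W$. Let $\rho=\rho_{d/(d+r)}$.

*Upper bound.* Partition $\mathbb T$ into congruent cubes $Q$ and fix $\eta\in(0,1)$. Let $m_Q$ be $1-\eta$ times the mean of $\rho$ on $Q$. Choose $\mathcal A_Q$ of density at most $m_Q$ with mean cost at most $J(m_Q)+\eta$. Fill $Q$ with the points of $N^{-1/d}\mathcal A_Q$ that lie in it. For large $N$ this uses fewer than $N$ points in total, and we place the rest anywhere.

Every input is within $CN^{-1/d}$ of the codebook. Hence $n_W(v,\ell N^{-1/d})\ge c'\ell^d-C$ on the range of integration. So the part of $I_N$ with $\ell>T$ tends to zero as $T\to\infty$, uniformly in large $N$.

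For fixed $T$, inputs within $TN^{-1/d}$ of a cube boundary contribute at most $o(1)$ to the remaining part. For the other inputs in $Q$, the inner integral up to $T$ is at most $e_T(N^{1/d}v,\mathcal A_Q)$. Averaging these periodic functions gives

$$
\limsup_N\min I_N\le\sum_Q(J(m_Q)+\eta)\int_QP .
$$

Letting $\eta$ and the mesh tend to zero, we obtain $\limsup_N\min I_N\le\int PJ(\rho)$.

*Lower bound.* Let $\mu_W\to\mu$ along a sequence of codebooks with $N\to\infty$. Let $m(v)$ be the density of the absolutely continuous part of $\mu$. Take nested dyadic partitions, translated so that $\mu$ charges no cube boundary. For a cube $Q$ of one such partition, now put $m_Q=\mu(Q)/|Q|$.

Let $\mathcal A_Q$ be the periodic repetition of $N^{1/d}(W\cap Q)$. Add a cubic grid of the same period, with density between $\eta/2$ and $\eta$. For large $N$ the union has density at most $m_Q+2\eta$. The grid bounds the tail $e-e_T$ of the union by a number $\delta(\eta,T)$, independent of $N$ and $Q$, which tends to zero as $T\to\infty$. Therefore

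$$
\text{mean of }e_T(\cdot,\mathcal A_Q)\ \ge\ J(m_Q+2\eta)-\delta(\eta,T).
$$

Only $o(N)$ weight vectors outside $Q$ lie within $TN^{-1/d}$ of $Q$. Since $1-q^{n+n'}\le1-q^n+n'$, each of them lowers the truncated cost, integrated over $Q$, by at most $N^{-1}\tau_d\int_0^T\ell^{d+r-1}d\ell$. With (D.3) we conclude that

$$
\liminf_NI_N\ge V(T)-\sum_Q|Q|\,\max_QP\,\big(V(T)-J(m_Q+2\eta)+\delta(\eta,T)\big).
$$

As the mesh tends to zero, the step functions $m_Q$ converge to $m$ almost everywhere. They have integral one and $J$ is sublinear, so the functions $J(m_Q+2\eta)$ are uniformly integrable. The right side thus tends to $\int PJ(m+2\eta)-\delta(\eta,T)$. Letting $T\to\infty$ and then $\eta\to0$ gives $\liminf_NI_N\ge\int PJ(m)$.

*Conclusion.* By (D.4), $PJ'(\rho)$ is a negative constant $-\kappa$. Since $\int m\le1$, strict convexity gives

$$
\int PJ(m)\ge\int PJ(\rho)-\kappa\int(m-\rho)\ge\int PJ(\rho),
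$$

with equality only if $m=\rho$ almost everywhere. For minimizers the upper bound forces equality. Hence every weak limit of their empirical measures is $\rho$. ∎

## Appendix E: Magnification Law on the Circle

We prove Theorem 4 for $r=\xi+1>0$. In this appendix, constants do not depend on $N$ unless so indicated. We add a constant to $E$ so that $V(\ell)=\ell^r/r$.

*Distinct weights.* For a fixed input and ranking, the update acts on each coordinate by a piecewise smooth map. Its derivative is $1$ or $1-\epsilon h_i\xi|v-w_i|^{\xi-1}$. As $\epsilon<1$, this vanishes at only finitely many points. Preimages of null sets are therefore null, and $W_t$ has a joint density for all $t$. So we need only consider codebooks with distinct entries.

*Coordinates.* Order the weights as $0\le w_1<\dots<w_N<1$, and set $w_{i+N}=w_i+1$. In (B.1), the next retained neuron to the right of $i$ is $i+k$ with probability $p_k$. Here $p_k=(1-q)q^{k-1}$ for $1\le k<N$, and $p_N=q^{N-1}$. For the pair $(i,i+k)$ put $L=(w_{i+k}-w_i)/2$ and

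$$
A^+_{ik}=\int_0^LP(w_i+\ell)\,\ell^{r-1}d\ell,\qquad A^-_{ik}=\int_0^LP(w_{i+k}-\ell)\,\ell^{r-1}d\ell .
$$

Then $F_i=\sum_kp_k(A^+_{ik}-A^-_{i-k,k})$.

Let $\rho=\rho_{1/(r+1)}$, so that $P=c\rho^{r+1}$. Put $x_i=\int_0^{w_i}\rho$ and $D_{ik}=x_{i+k}-x_i\in(0,1]$. With $\sigma=(\rho'/\rho)(w_i)$, Taylor's formula gives

$$
A^+_{ik}=c\rho(w_i)^{r+1}\frac{L^r}r\big(1+r\sigma L+O(L^2)\big),\qquad D_{ik}=2L\rho(w_i)\big(1+\sigma L+O(L^2)\big).
$$

The first-order terms cancel in $A^+_{ik}/D_{ik}^r$, and this ratio is bounded above and below. The same holds at the other endpoint. For every $N$-periodic sequence $Z_i$ we thus have, with $c_1=c/(r2^r)$,

$$
\sum_i\frac{Z_iF_i}{\rho(w_i)}=c_1\sum_{i,k}p_kD_{ik}^r\Big(Z_i\,e^{O(D_{ik}^2)}-Z_{i+k}\,e^{O(D_{ik}^2)}\Big). \tag{E.1}
$$

Likewise, for a constant $c_2>0$,

$$
E=c_2\sum_{i,k}p_kD_{ik}^{r+1}e^{O(D_{ik})}. \tag{E.2}
$$

Define

$$
H=\sum_{i,k}p_kD_{ik}^{r+1},\qquad H'=\sum_{i,k}p_kD_{ik}^{r+2},\qquad H_0=\sum_{i,k}p_k(k/N)^{r+1}\asymp N^{-r}.
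$$

Since $\sum_iD_{ik}=k$, Jensen's inequality gives $H\ge H_0$, separately for each $k$. Moreover,

$$
\sum_iD_{ik}^{r+2}\le k^{r+2}\sum_iD_{i1}^{r+2},\qquad p_1\sum_iD_{i1}^{r+1}\le H .
$$

Together with (E.2), these show that

$$
H'\le CH^{1+1/(r+1)},\qquad E\asymp H,\qquad E=c_2H+O(H'). \tag{E.3}
$$

*Approximate equilibria are nearly optimal.* Suppose that $\sum_i|F_i|\le N^{-r-1}$. We use two test sequences in (E.1).

First fix $j$, and take $Z_i=e^{-K(x_i-x_j)}$ for $j<i\le j+N$, extended periodically, with a large constant $K$. Sum over this range of $i$. A pair with $i+k\le j+N$ contributes at least $c'p_kD_{ik}^{r+1}$, where $c'>0$. Every other pair contributes at least $-Cp_kD_{ik}^r$. A given pair is of the second kind for exactly $k$ of the $N$ choices of $j$. Averaging over $j$ and using Hölder's inequality gives

$$
H\le C\sum_{i,k}p_k\frac kND_{ik}^r+CN^{-r-1}\le CH_0^{1/(r+1)}H^{r/(r+1)}+CN^{-r-1}.
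$$

Hence $H\le CH_0$, and $H'=o(H_0)$ by (E.3).

Next take $Z_i=x_i-i/N$, which is periodic and bounded by $1$. Convexity and (E.1) give

$$
H-H_0\le(r+1)\sum_{i,k}p_kD_{ik}^r\Big(D_{ik}-\frac kN\Big)\le C\,(H'+N^{-r-1})=o(H_0).
$$

So there are numbers $e_N=(1+o(1))c_2H_0$ such that $\sum_i|F_i|>N^{-r-1}$ whenever $E>e_N$.

*Learning reaches this level.* Fix $N$ and put $\Phi=(E-e_N)_+^2$. Then $\Delta\Phi\le2(E-e_N)_+\Delta E+(\Delta E)^2$. By (D.2) and the boundedness of $E$,

$$
\langle\Delta\Phi\rangle\le-c_N\epsilon\,\Phi+o(\epsilon)
$$

for some $c_N>0$. With (2.3) this implies $\mathbb E\,\Phi(W_t)\to0$. Hence $E(W_t)\le e_N+N^{-r-1}$ with probability tending to one as $t\to\infty$.

*Codebooks at this level have density $\rho$.* Take any sequence of codebooks with $N\to\infty$ and $E\le e_N+N^{-r-1}$. By (E.3), $H=(1+o(1))H_0$. Since Jensen's inequality holds for each $k$ separately, the term $k=1$ gives

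$$
\frac1N\sum_i(ND_{i1})^{r+1}\to1,\qquad\text{while}\qquad\frac1N\sum_iND_{i1}=1 .
$$

By strict convexity, $\sum_i|D_{i1}-1/N|\to0$. The points $x_i$ are therefore asymptotically uniform, that is, $\mu_W\to\rho=\rho_{1/(\xi+2)}$. This proves (2.4). ∎
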